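# Stable Colorings for Short Proofs of ISP-WL Expressivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Invariant-Stratified Propagation (ISP), due to Hevapathige, Zehmakan, Wijesinghe and Halgamuge, extends the 1-dimensional Weisfeiler-Leman test (1-WL) with triangle information, processed in the order given by a node invariant. Their main theorem says that the resulting test, ISP-WL, is strictly stronger than 1-WL. We give a short, self-contained proof that holds for every invariant and covers graphs and nodes together. It starts from the observation that the halting test of ISP-WL certifies an equitable partition. The same elementary principle compares ISP-WL with higher-order tests. Here two of the original claims are false as printed. We give counterexamples to both, prove corrected versions, and prove the remaining claims under their original hypotheses.

## 1 Introduction

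The distinguishing power of message-passing Graph Neural Networks (GNNs) is bounded by 1-WL [12, 13], so new architectures are usually assessed by their position in the WL hierarchy. Hevapathige et al. [10] do this for ISP-WL. Their main result, Theorem 4.1, places it strictly above 1-WL. Their Theorem 4.2 is the version for nodes, and their Theorem 4.3 compares ISP-WL with $k$-WL. Three issues complicate the proofs:

- **Two Running Times.** Comparing ISP-WL with 1-WL round by round leaves open what happens if ISP-WL halts before 1-WL has converged.
- **Separate Arguments.** Each comparison in [10] has its own argument. The bound by 3-WL is only sketched, and its strictness is not argued.
- **Histograms and Nodes.** The hypotheses of Theorem 4.3 restrict the multiset of invariant values, but the algorithm also sees which node carries which value.

In this paper, we exhibit for each comparison one fixed coloring that the weaker algorithm can never split. Our contributions are:

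- **Short Proof of the Main Theorem:** We prove Theorems 4.1 and 4.2 of [10] together and at full strength. The proof uses neither the gap encoding nor the order of the strata.
- **One Principle for All Comparisons:** A single closure property is applied to three colorings: the final WL stream, the diagonal of 3-WL, and a constant.
- **Corrected Invariant Dependence:** Theorem 4.3 of [10] cannot be proved as printed. We refute two of its claims, repair them, and prove the rest unchanged.

The expressivity proofs rely on no outside result. Two published theorems are used, for the counterexamples only.

## 2 Related Work

### 2.1 Triangle-Aware Tests Beyond 1-WL

The closest test to ISP-WL is NC-1-WL of Liu, Yu and Ji [11], which aggregates over edges among neighbors and lies strictly between 1-WL and 3-WL. Franks et al. [7] show that subgraph labels strengthen 1-WL, using a round-by-round induction and a pair of 2-regular graphs. Geerts and Reutter [8] obtain general upper bounds by translating architectures into a tensor language.

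We need no intermediate test or language. Our separating examples are standard: $C_6$ against $2C_3$ is folklore, and $C_8$ against $2C_4$ appears, for instance, in [1].

### 2.2 Stable Colorings in Expressivity Proofs

It is classical that 1-WL computes the coarsest equitable partition (see [2]), and Proposition 3.2(b) below is this fact. Barceló et al. [1] show that a stable edge coloring determines every round of NC-1-WL, which is the closest precedent for Proposition 3.2(c). The copying step in Proposition 3.3 is a standard device for comparing the two versions of $k$-WL (see [9]).

These techniques are not ours. What we add is their application to ISP-WL, where the halting test supplies the stable coloring, together with the counterexamples and corrections.

## 3 Stable Coloring Framework

Graphs are finite, simple, nonempty and unlabeled. Fix two graphs $G,H$ and let $U=V(G)\sqcup V(H)$. For $v\in U$, let $V_v$ be the node set of the graph containing $v$, let $N(v)$ be its neighborhood, and let $T(v)$ be the set of edges with both ends in $N(v)$. The function $\mathrm{Hash}$ is injective.

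A *coloring* is any function on $U$. It *distinguishes* $G$ and $H$ if its multisets of values on $V(G)$ and $V(H)$ differ. As in [10], $A\preceq B$ means that $B$ distinguishes every pair of graphs that $A$ does, and $A\prec B$ adds that $B\not\preceq A$. Appendix A recalls $k$-WL.

From a coloring $f$ we form three more:

$$
\begin{aligned}
\mathcal Nf(v)&=\{\!\!\{f(u):u\in N(v)\}\!\!\},\\
\mathcal Tf(v)&=\{\!\!\{\,\{\!\!\{f(u),f(w)\}\!\!\}:\{u,w\}\in T(v)\}\!\!\},\\
\mathcal Af(v)&=\{\!\!\{f(u):u\in V_v\}\!\!\}.
\end{aligned}
$$

We say that $p$ *determines* $f$ if $f=g\circ p$ for some function $g$. In that case, applying $g$ to the entries of a multiset gives two rules:

- **(R1)** If $f$ distinguishes $G$ and $H$, then so does $p$.
- **(R2)** $\mathcal Xp$ determines $\mathcal Xf$ for each $\mathcal X\in\{\mathcal N,\mathcal T,\mathcal A\}$.

The 1-WL test computes $r_0=0$ and $r_t=\mathrm{Hash}(r_{t-1},\mathcal Nr_{t-1})$. We write $r$ for its coloring once the partition of $U$ stops changing.

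### 3.1 ISP-WL Algorithm

An *invariant* $\mu$ assigns a real number to each node of each graph and is preserved by isomorphisms. Let $\phi(v)\in\{1,\dots,L\}$ be the rank of $\mu(v)$ among the $L$ distinct values on $U$. Since $\mu$ and $\phi$ determine each other, we also call $\phi$ the invariant.

ISP-WL($\phi$) [10, Algorithm 1] keeps a WL stream $a_t$ and an ISP stream $s_t$. It starts from $a_0=0$ and $s_0=\bot$, and sets

$$
a_t=\mathrm{Hash}\big((a_{t-1},s_{t-1}),\ \mathcal N(a_{t-1},s_{t-1})\big),\tag{1}
$$

$$
s_t(v)=\begin{cases}\mathrm{Hash}(\phi(v),M_t(v))&\text{if }\phi(v)=t,\\ s_{t-1}(v)&\text{otherwise.}\end{cases}\tag{2}
$$

Here

$$
M_t(v)=\{\!\!\{\,(\{\!\!\{s_{t-1}(u),s_{t-1}(w)\}\!\!\},\ \delta(v,u,w)):\{u,w\}\in T(v)\}\!\!\}.
$$

The gap encoding $\delta(v,u,w)$ lists the larger and the smaller of $\phi(v)-\phi(u)$ and $\phi(v)-\phi(w)$, followed by $|\phi(u)-\phi(w)|$.

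The algorithm halts at the first $K\ge L$ for which $a_K$ and $a_{K-1}$ induce the same partition. Such a $K$ exists because these partitions only get finer. The output is $c=\mathrm{Hash}(a_K,s_K)$.

We have made the conventions of the pseudocode explicit. Neighbor pairs are unordered and each stratum is updated simultaneously, as in the neural version in [10], so that the output does not depend on node numbering. The color $\phi(v)$ of a node in no triangle is written $\mathrm{Hash}(\phi(v),\emptyset)$.

### 3.2 Stable Colorings

**Definition 3.1 (Stability).** For $\mathcal X\in\{\mathcal N,\mathcal T,\mathcal A\}$, a coloring $p$ is *$\mathcal X$-stable* if it determines $\mathcal Xp$.

The $\mathcal N$-stable colorings are the equitable partitions. The next proposition says that aggregation never splits a stable coloring.

**Proposition 3.2 (Closure).**

- (a) If $p$ is $\mathcal X$-stable and determines $f$, then $p$ determines $\mathcal Xf$.
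- (b) If $p$ is $\mathcal N$-stable, then $p$ determines $r$.
- (c) If $p$ is $\mathcal N$- and $\mathcal T$-stable and determines $\phi$, then $p$ determines $c$.

The main theorem needs only (a) and (b). For the upper bound we use the final 3-WL coloring $\chi$ of triples.

**Proposition 3.3 (Diagonal Stability).** The coloring $d(v)=\chi(v,v,v)$ is $\mathcal N$-, $\mathcal T$- and $\mathcal A$-stable.

The argument for the upper bound in [10] assumes that the invariant can be computed from the 1-WL coloring. We formalize this assumption, allowing the computation to use the whole color histogram.

**Definition 3.4 (1-WL-Computable Invariant).** An invariant $\phi$ is *1-WL-computable* if $(r,\mathcal Ar)$ determines $\phi$ for every pair of graphs.

This covers degree, core number and onion layer, the predefined invariants in the main experiments of [10]. Each is computed by repeatedly counting remaining neighbors and taking graph-wide minima. Proposition 3.2(a) therefore applies to the $\mathcal N$- and $\mathcal A$-stable coloring $(r,\mathcal Ar)$.

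## 4 Theoretical Analysis

Theorems 4.1–4.3 are numbered as in [10]. All proofs are in Appendix B.

### 4.1 Expressive Power

When ISP-WL halts, its WL stream is $\mathcal N$-stable and its ISP stream records triangle counts. These two observations give the main theorem and its version for nodes.

**Theorem 4.1 (Expressivity Beyond 1-WL).** For every invariant $\phi$, we have $\text{1-WL}\prec\text{ISP-WL}(\phi)$.

**Theorem 4.2 (Node Distinguishability).** For every invariant $\phi$, $r(u)\ne r(v)$ implies $c(u)\ne c(v)$. Moreover, some pair of graphs has nodes $u,v$ with $r(u)=r(v)$ and $c(u)\ne c(v)$.

We now turn to higher-order tests. The hypotheses that differ from [10] are in italics.

**Theorem 4.3 (Invariant-Dependent Expressivity, Corrected).**

1. If $\phi\preceq\text{1-WL}$, then $\text{1-WL}\prec\text{ISP-WL}(\phi)$ and $\text{3-WL}\not\preceq\text{ISP-WL}(\phi)$. *If $\phi$ is 1-WL-computable*, then $\text{1-WL}\prec\text{ISP-WL}(\phi)\prec\text{3-WL}$.
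2. If $k>1$ and $\phi$ is incomparable with $k$-WL, then $\text{ISP-WL}(\phi)\not\preceq k\text{-WL}$. *If in addition $k\ge3$ and $\phi$ fails to distinguish $C_{2n}$ from $2C_n$ for some $n\ge4$*, then ISP-WL($\phi$) is incomparable with $k$-WL.
3. For every $k\ge1$, $k\text{-WL}\preceq\phi$ implies $k\text{-WL}\preceq\text{ISP-WL}(\phi)$.

The cycle condition holds whenever $\mu(v)$ depends only on the ball of a fixed radius $\rho$ rooted at $v$, as clique counts do. Indeed, for $n=2\rho+4$ all these rooted balls are isomorphic paths.

### 4.2 Necessity of the Corrections

Theorem 4.3 of [10] asserts the bound by 3-WL from $\phi\preceq\text{1-WL}$ alone. It also asserts incomparability with no additional condition. Both claims fail.

**Theorem 4.4 (Counterexamples).**

- (a) For every $k\ge3$, there is a two-valued invariant with $\phi\preceq\text{1-WL}$ and $\text{ISP-WL}(\phi)\not\preceq k\text{-WL}$.
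- (b) There is an invariant, incomparable with $k$-WL for every $k>1$, for which ISP-WL distinguishes all non-isomorphic graphs.

Since $k$ is arbitrary, changing to the folklore numbering of the hierarchy rescues neither claim. The restriction $k\ge3$ in Theorem 4.3(2) is also needed, because 2-WL has the same power as 1-WL [9] and so lies below ISP-WL.

## 5 Conclusion, Limitations, and Future Work

The main theorem on ISP-WL follows from its halting test and one pair of six-node graphs. The same closure property gives the comparisons with higher-order tests, once two false claims are corrected.

Our results concern the distinguishing power of the discrete test. They do not address running time, oversmoothing or trained networks. The cycle condition in Theorem 4.3(2) is only a sufficient one, and we leave open a structural description of the invariants for which incomparability holds.

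# Appendix

## A Background

### A.1 Higher-Order Weisfeiler-Leman Tests

We use the oblivious numbering that is customary for GNNs. For $k\ge2$, the $k$-WL test colors $V(G)^k\sqcup V(H)^k$. A tuple starts with its *type*, which records the equalities and adjacencies among its entries. Each round appends, for each position $i$, the multiset of colors of the tuples obtained by substituting every node of the same graph at position $i$.

Let $\chi$ be the coloring once the partition stops changing. Then the $\chi$-color of a tuple determines its type and, for each $i$, the multiset of $\chi$-colors of its substitutions at position $i$. The test distinguishes $G$ and $H$ if the multisets of $\chi$ on $V(G)^k$ and $V(H)^k$ differ.

### A.2 Results Used for the Counterexamples

**Fact A.1** ([3]; see [4] for uncolored graphs). For every $k$, there are non-isomorphic graphs that $k$-WL does not distinguish.

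**Fact A.2** ([5, 6]; see [9] for the numbering). For $k\ge2$, $k$-WL fails to distinguish $G$ and $H$ if and only if every graph of treewidth at most $k-1$ has equally many homomorphisms to $G$ and to $H$.

## B Proofs

### B.1 Framework Section

**Proof of Proposition 3.2 (Closure).**

(a) The coloring $p$ determines $\mathcal Xp$, which determines $\mathcal Xf$ by (R2).

(b) The coloring $p$ determines the constant $r_0$. If it determines $r_{t-1}$, then by (a) it determines $\mathcal Nr_{t-1}$, and hence $r_t$.

(c) The coloring $p$ determines the constant $(a_0,s_0)$. Suppose it determines $(a_{t-1},s_{t-1})$. By (a) it determines $\mathcal N(a_{t-1},s_{t-1})$ and $\mathcal T(\phi,s_{t-1})$. The latter, together with $\phi$, determines $M_t$. By (1) and (2), $p$ determines $(a_t,s_t)$. Taking $t=K$ gives $c$. ∎

**Proof of Proposition 3.3 (Diagonal Stability).** The color of a tuple determines the color of the tuple obtained by *copying* entry $j$ onto entry $i\neq j$. Indeed, among the substitutions at position $i$, this is the only one whose type has those two entries equal. Copying twice shows that $\chi(v,u,w)$ determines $d(u)$, and likewise $d(w)$.

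Substituting into $(v,v,v)$ at position 2 and then at position 3 shows that $d(v)$ determines $\{\!\!\{\chi(v,u,w):u,w\in V_v\}\!\!\}$. Hence it determines

$$
\{\!\!\{(\mathrm{type}(v,u,w),\,d(u),\,d(w)):u,w\in V_v\}\!\!\}.
$$

The terms with $u=w$ give $\mathcal Ad(v)$. Those with $u=w\in N(v)$ give $\mathcal Nd(v)$. Those where $v,u,w$ are pairwise adjacent give $\mathcal Td(v)$, with each triangle listed twice. The type identifies all three cases. ∎

### B.2 Expressivity

**Proof of Theorems 4.1 and 4.2 (Beyond 1-WL).** By (1), $a_K$ determines $\mathcal Na_{K-1}$. The halting test says that $a_{K-1}$ determines $a_K$, so $\mathcal Na_{K-1}$ determines $\mathcal Na_K$ by (R2). Thus $a_K$ is $\mathcal N$-stable. By Proposition 3.2(b) it determines $r$, and therefore so does $c$. This is the implication in Theorem 4.2, and (R1) gives $\text{1-WL}\preceq\text{ISP-WL}(\phi)$.

Since $K\ge L$, every $s_K(v)$ is the hash of $\phi(v)$ and a multiset of size $|T(v)|$. Hence

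$$
c\text{ determines }\phi\text{ and }v\mapsto|T(v)|.\tag{3}
$$

Take $G=C_6$ and $H=2C_3$. Both are 2-regular on six nodes, so $r$ is constant and does not distinguish them. But $|T(v)|$ is $0$ on $G$ and $1$ on $H$, so no node of $G$ shares its color $c$ with a node of $H$. ∎

**Proof of Theorem 4.3 (Invariant-Dependent Expressivity).**

*Lower bounds.* By (3) and (R1), $\phi\preceq\text{ISP-WL}(\phi)$. This gives statement 3 and the first claim of statement 2. The relation $\text{1-WL}\prec\text{ISP-WL}(\phi)$ is Theorem 4.1.

*A pair that ISP-WL misses.* Let $G=C_{2n}$ and $H=2C_n$ with $n\ge4$, and suppose that $\phi$ does not distinguish them. This is automatic if $\phi\preceq\text{1-WL}$. By symmetry $\phi$ is constant on $G$, so it is constant on $U$. Both graphs are 2-regular and triangle-free, so the constant coloring is $\mathcal N$- and $\mathcal T$-stable. By Proposition 3.2(c), $c$ is constant and does not distinguish the pair.

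In contrast, $\chi(x,y,z)$ determines whether a walk of length $t$ joins $x$ to $y$. For $t=0$ this is part of the type. For the inductive step, $\chi(x,y,z)$ determines the multiset of colors $\chi(x,y,w)$. Each of these determines whether $w$ is adjacent to $y$. By copying, each also determines $\chi(x,w,w)$, and hence whether a walk of length $t-1$ joins $x$ to $w$.

So 3-WL distinguishes the connected graph $G$ from the disconnected graph $H$. The same argument applies for $k>3$, with the extra entries left untouched. This completes statement 2 and the first sentence of statement 1.

*Upper bound.* Let $\phi$ be 1-WL-computable. By Proposition 3.3, all three parts of Proposition 3.2 apply to $d$. Thus $d$ determines $r$, then $\mathcal Ar$, hence $\phi$, and finally $c$. If $c$ distinguishes two graphs, so does $d$ by (R1). So then does $\chi$, because types identify the diagonal triples. Hence $\text{ISP-WL}(\phi)\preceq\text{3-WL}$.

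For strictness, suppose $r$ does not distinguish a pair. Then $\mathcal Ar$ is constant, so $r$ alone determines $\phi$, and by (R1) $\phi$ does not distinguish the pair. Thus $\phi\preceq\text{1-WL}$, and the first sentence of statement 1 applies. ∎

### B.3 Counterexamples

**Proof of Theorem 4.4(a).** By Fact A.1, take non-isomorphic graphs $G,H$ that $k$-WL does not distinguish. They have the same degree sequence, since $\chi(v,\dots,v)$ determines the degree of $v$. Being non-isomorphic, they are not edgeless.

Add or delete equally many isolated nodes in both, until exactly half of the nodes of each graph are isolated. The graphs remain non-isomorphic and of equal order. Homomorphism counts from connected graphs with an edge are unchanged, and counts multiply over components. By Fact A.2, $k$-WL still does not distinguish them.

For any graph $X$, let $\mu$ be $1$ on isolated nodes and $0$ on the others, except that the two values are exchanged when $X\cong G$. This is an invariant. Half of the nodes of $G$ are isolated, so the exchange does not alter the multiset of values. On every graph, that multiset is therefore a function of the degree sequence, which gives $\phi\preceq\text{1-WL}$.

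By Theorem 4.2 and (3), $c$ determines the pair $(\deg,\mu)$. The value $(0,0)$ occurs in $G$ and not in $H$. Hence ISP-WL($\phi$) distinguishes them. ∎

**Proof of Theorem 4.4(b).** Give the isomorphism classes of graphs distinct integers, except that $K_2$ and $2K_1$ share one. Let $\mu$ assign to each node the integer of its graph. Then $\phi$ distinguishes every non-isomorphic pair except $K_2,2K_1$.

Every $k$-WL distinguishes this exceptional pair, and by Fact A.1 misses some other non-isomorphic pair. So $\phi$ is incomparable with every $k$-WL. However, ISP-WL($\phi$) distinguishes the exceptional pair by Theorem 4.1, and all other non-isomorphic pairs by (3). ∎
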